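# A Sharp Hammersley–Clifford Theorem in Possibility Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Markov properties are useful to the extent that they let a multidimensional distribution be assembled from small factors. Vejnarová proved for Archimedean $t$-norms that strictly positive possibility distributions have the graphoid property and that factorization implies the global Markov property. She asked for analogues for Gödel's $t$-norm and for a converse of the Hammersley–Clifford type. We answer both questions for all continuous $t$-norms. First we replace positivity by a sharp connectivity condition. Then we find, for every graph, all families of sets over which every Markov distribution factorizes. For each continuous $t$-norm except Gödel's, they are exactly the families covering a triangulation of the graph, even if only strictly positive distributions are considered. For Gödel's $t$-norm, the exact condition is strictly weaker. In both cases the optimal dimension of the factors is the treewidth plus one. The main tool is an extension of Vorob'ev's theorem on consistent marginals.

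## 1 INTRODUCTION

A distribution of many variables can be stored only if it is composed of pieces that involve few variables each. In probability theory, the Hammersley–Clifford theorem supplies such pieces: a strictly positive distribution that is pairwise Markov with respect to a graph is a product of functions on the cliques (Lauritzen 1996). In possibility theory, sums become suprema and the product becomes a $t$-norm (de Cooman 1997). It is then natural to ask which pieces the Markov properties guarantee, and how the answer depends on the $t$-norm.

Our starting point is (Vejnarová 2000). For Archimedean $t$-norms, its Theorem 4 gives the intersection property of strictly positive distributions, and its Theorem 7 derives the global Markov property from factorization. It leaves open the case of Gödel's $t$-norm and the conditions under which Markov properties imply factorization. For Gödel's $t$-norm and a chordal graph, the global Markov property is known to be equivalent to factorization over the cliques (Borgelt and Kruse 2002), in parallel with the theory of acyclic databases (Beeri et al. 1983). The subject is also treated in (Vejnarová 2002) and (Jiroušek 2008).[^1]

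We will prove necessary and sufficient conditions valid for every continuous $t$-norm. Theorem 1 concerns the intersection property. Theorem 3 lists the graphs on which each of the three Markov properties implies factorization over the cliques. The main result, Theorem 5, applies to every graph and determines *all* factorizations forced by the global Markov property.

The closest results known to us come from the study of local consistency. Vorob'ev (1962) described the families of sets on which consistent probabilistic marginals always have a common extension. Carbonnel et al. (2018) characterized by treewidth the exactness of the Sherali–Adams relaxations, which use all sets of a given size. Greco and Scarcello (2017) treated arbitrary families of sets, but for relations instead of probability distributions. We need arbitrary families and probability distributions at the same time, and Theorem 4 provides this.

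[^1]: We know these two papers mainly through their abstracts. We claim no novelty for the elementary Lemmas 2–4 and Theorem 2, whose proofs are included for completeness.

## 2 BASIC TERMINOLOGY

This section collects the facts about $t$-norms and possibility distributions that will be used later.

### 2.1 TRIANGULAR NORMS

A *$t$-norm* $T$ is a commutative, associative and isotone operation on $[0,1]$ with unit $1$. **All $t$-norms in this paper are continuous.** We write $s*t$ for $T(s,t)$, and $c^{(n)}$ for the $T$-product of $n$ copies of $c$, with $c^{(0)}=1$. *Gödel's $t$-norm* is $T_G=\min$. Isotonicity and continuity give two rules.

(T1) The operation $*$ distributes over suprema, and $s*t\le\min(s,t)$.

(T2) If $t\le s$, then $t=r*s$ for some $r$. Hence $p*s=q*s$ implies $p*t=q*t$.

An element $e$ is *idempotent* if $e*e=e$. The following representation is due to Mostert, Shields and Ling; see (Klement et al. 2000).

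**Proposition 1** *The idempotents form a closed set. Its complement in $[0,1]$ is a union of disjoint open intervals, called the summands of $T$.*

*(i) If $s\le e\le t$ and $e$ is idempotent, then $s*t=s$.*

*(ii) For each summand $(a,b)$ there is a continuous strictly decreasing $g:[a,b]\to[0,\infty]$ with $g(b)=0$ such that $s*t=g^{-1}(\min(g(a),g(s)+g(t)))$ for $s,t\in[a,b]$.*

A summand is *strict* if $g(a)=\infty$ and *nilpotent* otherwise. The $t$-norm is *Archimedean* iff $(0,1)$ is a summand, and $T_G$ is the only $t$-norm without summands.

We extend $g$ by zero to $[b,1]$. For all $s,t\ge a$ we then have $s*t\ge a$ and

$$g(s*t)=\min\bigl(g(a),\,g(s)+g(t)\bigr).\tag{1}$$

In particular, $g$ turns any $T$-product exceeding $a$ into a sum of finite non-negative terms.

**Lemma 1** *Let $(a,b)$ be a summand, $s,t\in(a,b]$, and $p*s=q*s=u$. If the summand is strict or $u\ne a$, then $p*t=q*t$.*

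*Proof.* If $u<a$, then $p,q<a$, and $p=u=q$ by Proposition 1(i). If $u>a$, then (1) gives $g(p)=g(u)-g(s)=g(q)$. Hence $g(p*t)=g(q*t)$, and both arguments lie in $[a,b]$, where $g$ is injective. If $u=a$ and the summand is strict, then (1) gives $g(p)=g(q)=\infty$, so $p=q=a$. □

### 2.2 POSSIBILITY DISTRIBUTIONS

Each variable takes values in a *universe* with at least two elements, which may be infinite. A *possibility distribution* is a function $\pi$ from the product of the universes to $[0,1]$ with $\sup\pi=1$. Its *marginals* are obtained by taking suprema over the omitted variables. A *conditional distribution* $\pi_{X|Z}$ is any $[0,1]$-valued solution of

$$\pi_{XZ}(x,z)=\pi_{X|Z}(x|z)*\pi_Z(z).$$

A solution exists by (T2).

## 3 CONDITIONAL INDEPENDENCE

### 3.1 CONDITIONAL $T$-INDEPENDENCE

Following (Vejnarová 2000), we write $I_T(X,Y|Z)$ if $\pi_{XYZ}=\pi_{X|Z}*\pi_{Y|Z}*\pi_Z$, that is, if

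$$\pi_{XYZ}(x,y,z)=\pi_{X|Z}(x|z)*\pi_{YZ}(y,z).\tag{2}$$

By (T2), the choice of $\pi_{X|Z}$ does not matter. For $T_G$ we may choose $\pi_{XZ}$, and (2) becomes

$$\pi_{XYZ}=\min(\pi_{XZ},\pi_{YZ}).\tag{3}$$

**Lemma 2** *$I_T(X,Y|Z)$ holds iff $\pi_{XYZ}(x,y,z)=f(x,z)*h(y,z)$ for some $[0,1]$-valued functions $f$ and $h$.*

*Proof.* Necessity follows from (2). Conversely, put $\bar f(z)=\sup_xf(x,z)$ and $\bar h(z)=\sup_yh(y,z)$. By (T2), $f(x,z)=k(x,z)*\bar f(z)$ for some $k$. By (T1),

$$\pi_Z=\bar f*\bar h,\qquad \pi_{XZ}=k*\pi_Z,\qquad \pi_{YZ}=\bar f*h.$$

So $k$ is a version of $\pi_{X|Z}$, and $\pi_{XYZ}=k*\pi_{YZ}$. □

### 3.2 GRAPHOID PROPERTY FOR CONTINUOUS $T$-NORMS

The relation $I_T$ always satisfies symmetry, decomposition, weak union and contraction (Vejnarová 2000, Theorem 3). The remaining graphoid axiom is *intersection*:

(A5) $[I_T(X,Y|ZW)\wedge I_T(X,Z|YW)]\to I_T(X,YZ|W)$.

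Let $\pi$ be the distribution of $X,Y,Z,W$, let $m=\pi_{YZW}$, and put

$$D(w,\alpha)=\{(y,z):m(y,z,w)>\alpha\}.$$

Such a set is *connected* if any two of its points are joined by a finite sequence of its points in which consecutive terms share a coordinate. We call a level $\alpha\in[0,1)$ *critical* if it is idempotent, or if it lies in a nilpotent summand whose left end is a value of $\pi$.

**Theorem 1** *(i) If $D(w,\alpha)$ is connected for every $w$ and every critical $\alpha$, then (A5) holds.*

*(ii) Let $m$ be a distribution of $Y,Z,W$. Suppose that $D(w_0,\alpha)$ is disconnected for some $w_0$ and some $\alpha$ that is idempotent or lies in a nilpotent summand. Then $m$ is the marginal of a distribution, with $X$ binary, that violates (A5).*

*Proof.* (i) Assume the premises of (A5). Fix $x$ and $w$, and omit them as arguments of $\pi$ and $m$. By (2), there are functions $p,q$ with

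$$\pi(y,z)=p(z)*m(y,z)=q(y)*m(y,z).$$

We claim that

$$t=m(y_1,z_1)\le m(y_2,z_2)\quad\Longrightarrow\quad p(z_1)*t=p(z_2)*t.\tag{4}$$

This is trivial for $t=0$, so let $t>0$.

Suppose first that $t\in(a,b]$ for a summand that is strict or whose left end is not a value of $\pi$. At every $(y,z)\in D(w,a)$ we have $p(z)*t=q(y)*t$. This follows from (T2) if $m(y,z)\ge t$, and from Lemma 1 otherwise. Thus the function $(y,z)\mapsto p(z)*t$ has equal values at points of $D(w,a)$ sharing a coordinate. Since $a$ is critical, the function is constant on $D(w,a)$, and (4) follows.

Otherwise, $t$ is the supremum of the critical levels below it. Indeed, either $t\in(a,b]$ for a summand consisting of critical levels, or $t$ is a limit of smaller idempotents. For each critical $\alpha<t$, (T2) gives $p(z)*\alpha=q(y)*\alpha$ on $D(w,\alpha)$. Connectivity gives $p(z_1)*\alpha=p(z_2)*\alpha$, and continuity gives (4).

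Now consider the closed sets $\{r\in[0,1]:r*m(y,z)=\pi(y,z)\}$, indexed by $(y,z)$. By (4), any finitely many of them share the point $p(z_2)$, where $(y_2,z_2)$ maximizes $m$ among their indices. By compactness, they all share a point $r(x,w)$. Hence $\pi=r(x,w)*m(y,z,w)$, and Lemma 2 applies.

(ii) We first choose $c_1,c_2$ such that

$$c_1*s=c_2*s\iff s\le\alpha.\tag{5}$$

If $\alpha$ is idempotent, take $c_1=1$ and $c_2=\alpha$. If it lies in a nilpotent summand $(a,b)$, take $c_1=g^{-1}(g(a)-g(\alpha))$ and $c_2=a$. Then (5) follows from Proposition 1(i) and (1).

Since $D(w_0,\alpha)$ is disconnected, there are partitions $\mathbf Y=\mathbf Y_1\cup\mathbf Y_2$ and $\mathbf Z=\mathbf Z_1\cup\mathbf Z_2$ such that it is contained in $(\mathbf Y_1\times\mathbf Z_1)\cup(\mathbf Y_2\times\mathbf Z_2)$ and meets both rectangles. Let $\mathbf X=\{0,1\}$. Put

$$\pi(1,y,z,w_0)=c_i*m(y,z,w_0)\quad\text{for }y\in\mathbf Y_i,$$

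and $\pi=m$ at all other points. The marginal of $\pi$ is $m$. By (5), the displayed formula also holds with $z\in\mathbf Z_i$ in place of $y\in\mathbf Y_i$. Both premises of (A5) therefore hold by Lemma 2.

The conclusion of (A5) would give an $r$ with $r*s_i=c_i*s_i$ for $i=1,2$, where $s_i>\alpha$ is a value of $m(\cdot,\cdot,w_0)$ on the $i$-th rectangle. By (T2), $c_1*s=c_2*s$ for $s=\min(s_1,s_2)$, contrary to (5). □

So a marginal $m$ guarantees (A5) exactly when its sets $D(w,\alpha)$ are connected at all levels outside the strict summands. For the product $t$-norm only the support matters, as in probability theory (Fink 2011) (Peters 2015). For Gödel's and Łukasiewicz's $t$-norms, every level matters.

**Corollary 1** *(A5) holds for all strictly positive distributions iff $T$ is Archimedean.*

*Proof.* If $T$ is Archimedean and $\pi>0$, the only critical level is $0$, and $D(w,0)=\mathbf Y\times\mathbf Z$. This recovers Theorem 4 of (Vejnarová 2000).

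Otherwise there is an idempotent $e\in(0,1)$. Let $Y,Z$ be binary, and let $m=1$ if $y=z$ and $m=e$ otherwise. The construction in (ii), with $\alpha=e$, yields a counterexample with $\pi\ge e$. □

## 4 MARKOV PROPERTIES AND FACTORIZATION

Let $G=(V,E)$ be a finite undirected graph with $V\neq\emptyset$. The *boundary* $bd(A)$ consists of the vertices outside $A$ with a neighbour in $A$, and $cl(A)=A\cup bd(A)$. We write $G-A$ for the subgraph induced by $V\setminus A$. A *clique* is a maximal complete set. A set $S$ *separates* $A$ from $B$ if it meets every path between them. A *separation* is a partition $(A,B,S)$ of $V$, possibly with empty parts, with no edge between $A$ and $B$.

A graph is *chordal* if it has no chordless cycle of length at least four. A *triangulation* of $G$ is a chordal graph on $V$ containing all edges of $G$. A family $\mathcal A$ of subsets of $V$ *covers* a graph if each clique is contained in a member of $\mathcal A$. The *treewidth* $tw(G)$ is the least $k$ such that some triangulation has no clique with more than $k+1$ vertices.

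### 4.1 MARKOV PROPERTIES

Attach a variable with universe $\mathbf X_v$ to each $v\in V$. Write $\mathbf X_A=\prod_{v\in A}\mathbf X_v$ and $\mathbf X=\mathbf X_V$. The *pairwise*, *local* and *global Markov properties* of a distribution on $\mathbf X$ are:

(P) $I_T(i,j|V\setminus\{i,j\})$ for all distinct non-adjacent $i,j$;

(L) $I_T(i,V\setminus cl(i)|bd(i))$ for all $i$;

(G) $I_T(A,B|S)$ for all disjoint $A,B,S$ such that $S$ separates $A$ from $B$.

We use the following fact (Vejnarová 2000, Theorems 5 and 6).

**Proposition 2** *Always (G) $\Rightarrow$ (L) $\Rightarrow$ (P). If (A5) holds for all disjoint groups of variables, the three properties are equivalent.*

### 4.2 FACTORIZATION

Let $\mathcal A=\{A_1,\dots,A_n\}$ be a nonempty family of subsets of $V$. A distribution *factorizes over* $\mathcal A$ if

$$\pi(x)=\psi_{A_1}(x_{A_1})*\dots*\psi_{A_n}(x_{A_n})$$

for some functions $\psi_A:\mathbf X_A\to[0,1]$. Property (F) is factorization over the cliques of $G$.[^2]

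[^2]: The factors are arguments of $T$, so they lie in $[0,1]$; they are used in this way in Example 5 of (Vejnarová 2000). For the product $t$-norm one could instead admit factors greater than $1$. The classical Hammersley–Clifford theorem then applies unchanged, but that notion has no meaning for a general $t$-norm.

**Lemma 3** *A distribution satisfies (G) iff it factorizes over $\{A\cup S,B\cup S\}$ for every separation $(A,B,S)$.*

*Proof.* Necessity follows from Lemma 2. Conversely, let $S$ separate $A$ from $B$. Let $A'$ be the union of the components of $G-S$ meeting $A$, and let $B'=V\setminus(A'\cup S)$. Then $(A',B',S)$ is a separation and $B\subseteq B'$. In the corresponding factorization, take suprema over the variables in $A'\setminus A$ and $B'\setminus B$, and apply Lemma 2. □

**Theorem 2** *For every $T$, (F) $\Rightarrow$ (G).*

*Proof.* For any separation, each clique lies in $A\cup S$ or in $B\cup S$. Group the factors accordingly and use Lemma 3. □

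In the opposite direction we have the usual chain-rule argument.

**Lemma 4** *If $\mathcal A$ covers a triangulation $H$ of $G$, then every distribution satisfying (G) factorizes over $\mathcal A$.*

*Proof.* The vertices of the chordal graph $H$ can be numbered $v_1,v_2,\dots$ so that the set $S_k$ of earlier neighbours of each $v_k$ is complete (Lauritzen 1996). Put $V_k=\{v_1,\dots,v_k\}$.

The set $S_k$ separates $v_k$ from $V_{k-1}\setminus S_k$ in $H$. Otherwise take a shortest path between them in $H-S_k$. It has interior vertices, all later than $v_k$. The two neighbours on the path of its latest vertex are adjacent, so the path can be shortened, a contradiction.

The same separation holds in $G$. Hence $\pi_{V_k}=\pi_{v_k|S_k}*\pi_{V_{k-1}}$, and $\pi$ is the $T$-product of the functions $\pi_{v_k|S_k}$. Each set $S_k\cup\{v_k\}$ is contained in a member of $\mathcal A$. □

For Gödel's $t$-norm there is also a simple condition on the distribution that works on every graph. It adapts the reference-configuration argument from the classical Hammersley–Clifford theorem.

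**Proposition 3** *Suppose there is $o\in\mathbf X$ such that replacing a coordinate $x_v$ by $o_v$ never decreases $\pi(x)$. Then (G), (L) and (P) are equivalent for every $T$. For $T_G$ they are also equivalent to (F).*

*Proof.* We have $\pi_U(x_U)=\pi(x_U,o_{V\setminus U})$, so all marginals inherit the assumption. A set $D(w,\alpha)$ containing $(y,z)$ therefore contains $(o_Y,z)$ and $(o_Y,o_Z)$, and so it is connected. Theorem 1 and Proposition 2 give the first assertion.

Let $T=T_G$, assume (P), and let $i,j\in U$ be distinct and non-adjacent. Evaluating (3) at $(x_U,o_{V\setminus U})$ gives $\pi_U=\min(\pi_{U\setminus\{i\}},\pi_{U\setminus\{j\}})$. By induction on $|U|$, each $\pi_U$ is a minimum of marginals on complete sets. Theorem 2 gives the converse. □

All our counterexamples rest on the next lemma. For finite universes, a *cost function* on $G$ is a function $N$ on $\mathbf X$ with $\min N=0$ that is a sum of integer-valued terms, each depending on one vertex or one edge. The individual terms may be negative.

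**Lemma 5** *(i) Let $\pi$ factorize over $\mathcal A$, and let $x\in\mathbf X$. If for each $A\in\mathcal A$ there is $y$ with $\pi(y)=1$ and $y_A=x_A$, then $\pi(x)=1$.*

*(ii) If $N$ is a cost function on $G$ and $c\in(0,1)$, then $\pi(x)=c^{(N(x))}$ satisfies (G), and $\pi(x)=1$ iff $N(x)=0$. For $c$ close enough to $1$, $\pi$ is strictly positive.*

*(iii) Let $e\in(0,1)$ be idempotent and $\emptyset\ne R\subseteq\mathbf X$. Let $\pi_R$ equal $1$ on $R$ and $e$ elsewhere. For a partition $(A,B,S)$ of $V$, $\pi_R$ satisfies $I_T(A,B|S)$ iff*

$$x,y\in R,\ x_S=y_S\quad\Longrightarrow\quad(x_{A\cup S},y_B)\in R.\tag{6}$$

*Proof.* (i) By (T1), $\psi_A(x_A)=\psi_A(y_A)=1$ for each $A$.

(ii) Given a separation, write $N=N_1(x_{A\cup S})+N_2(x_{B\cup S})$ with integer-valued $N_1,N_2$. Subtract $\min_{x_A}N_1$ from $N_1$ and add it to $N_2$. Now $N_1\ge0$ and $N_2=\min_{x_A}N\ge0$. Hence $\pi=c^{(N_1)}*c^{(N_2)}$, and Lemma 3 applies. The other assertions follow from (T1) and continuity.

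(iii) Necessity follows from Lemma 2 and (i). Conversely, let $f$ and $h$ equal $1$ on the projections of $R$ to $A\cup S$ and $B\cup S$, respectively, and $e$ elsewhere. By (6), $\pi_R=f*h$. □

### 4.3 FACTORIZATION OVER CLIQUES

The literal analogue of the Hammersley–Clifford theorem fails for every $t$-norm. This is shown by the frustrated cycle, familiar from linear programming relaxations.

**Example 1** Let all variables be binary, and let $G$ contain a chordless cycle of length at least four. Require different values at the ends of one edge of the cycle, and equal values at the ends of its other edges. The number of violated requirements is always odd. Any odd set of edges can be the violated one, with the value at one vertex prescribed arbitrarily.

Let $N$ be the number of violations minus one. By Lemma 5(ii), $\pi=c^{(N)}$ is strictly positive and satisfies (G) for a suitable $c<1$.

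A clique meets the cycle in at most an edge. So any configuration agrees on a given clique with one that has exactly one violation. By Lemma 5(i), (F) would force $\pi\equiv1$, although three violations are possible.

For the 4-cycle, the set $\{\pi=1\}$ is the support in the example of Moussouris (1974), which is used in Example 5 of (Vejnarová 2000). The zeros in the latter example are thus unnecessary. ◇

A graph is *split* if its vertex set is the union of a complete set and a set spanning no edge. A chordal graph that is not split has four vertices inducing exactly two disjoint edges (Földes and Hammer 1977).

**Theorem 3** *Each implication below holds for all strictly positive distributions iff $G$ has the property listed. When it fails, there is a counterexample with binary variables.*

| | $T$ Archimedean | $T$ not Archimedean |
|---|---|---|
| (G) $\Rightarrow$ (F) | chordal | chordal |
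| (L) $\Rightarrow$ (F) | chordal | split |
| (P) $\Rightarrow$ (F) | chordal | at most one non-adjacent pair |

*In particular, the last row says exactly when (F), (G), (L) and (P) are equivalent for all strictly positive distributions.*

*Proof.* Example 1 shows that chordality is necessary in every entry. Lemma 4 then gives the first row, and Corollary 1 with Proposition 2 gives the first column. For the other two entries, fix an idempotent $e\in(0,1)$, and write $1_U$ for the indicator vector of $U\subseteq V$.

*Local property.* Let $V$ consist of a complete set $C$ and pairwise non-adjacent vertices $i_1,\dots,i_r$ outside it. Put $V_k=C\cup\{i_1,\dots,i_k\}$. By (L) and decomposition, $\pi_{V_k}=\pi_{i_k|bd(i_k)}*\pi_{V_{k-1}}$. The sets $C$ and $cl(i_k)$ are complete, so (F) follows.

If $G$ is chordal but not split, let $u,u',w,w'$ induce just the edges $uu'$ and $ww'$. Take $R=\{1_{\{u,u'\}},1_{\{w,w'\}}\}$. Whenever these two vectors agree on $bd(i)$, they also agree at $i$. So $\pi_R$ satisfies (L), by (6). But (6) fails for $A=\{u,u'\}$ and $B=\{w,w'\}$, so (G) and (F) fail.

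*Pairwise property.* For a complete graph, (F) is trivial. If there is exactly one non-adjacent pair, (P) is (F), by Lemma 2. If there are at least two and they are pairwise disjoint, any two of them induce a chordless 4-cycle.

In the remaining case, some $i$ is non-adjacent to two other vertices $j,k$. Take $R=\{1_\emptyset,1_{\{i,j,k\}}\}$. These vectors differ in three places, so $\pi_R$ satisfies (P). They agree on $bd(i)$, but $1_{\{i\}}\notin R$, so (L) and (F) fail. □

The two subgraphs used with $\pi_R$ are those that distinguish the Markov properties of probability distributions with zeros (Matúš 1992).

### 4.4 CONSISTENT SYSTEMS OF PROBABILITY DISTRIBUTIONS

On a non-chordal graph, some factors must depend on sets that are not complete. To find out which sets are needed, we use an auxiliary result about ordinary probability distributions.

A *complex* is a family $\mathcal K$ of subsets of $V$ that contains all singletons and is closed under taking subsets. It is *decomposable* if it is the family of all complete sets of a chordal graph. A *consistent system* $\mu$ on $\mathcal K$ consists of finite sets $\mathbf X_v$ and probability distributions $\mu_W$ on $\mathbf X_W$, for $W\in\mathcal K$, such that $\mu_U$ is the marginal of $\mu_W$ whenever $U\subseteq W$.

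The first lemma is a known form of the negative part of Vorob'ev's theorem; compare (Atserias and Kolaitis 2021).

**Lemma 6** *A complex $\mathcal K$ that is not decomposable carries a consistent system $\nu$ such that every configuration $z$ has $\nu_W(z_W)=0$ for some $W\in\mathcal K$.*

*Proof.* Let $H$ be the graph whose edges are the two-element members of $\mathcal K$. All members of $\mathcal K$ are complete in $H$.

Suppose some complete set $C$ is not in $\mathcal K$. Then $|C|\ge3$. Let the variables in $C$ have a common set of $|C|-1$ values, and let the others be constant. Let $\nu_W$ be uniform on the configurations that are injective on $W\cap C$. These exist because $C\not\subseteq W$, and the system is consistent by symmetry. Every $z$ repeats a value on some pair in $C$, and this pair belongs to $\mathcal K$.

Otherwise $H$ is not chordal. Take a chordless cycle of length at least four. Let its variables be binary and the others constant, and impose the requirements of Example 1. Each $W\in\mathcal K$ meets the cycle in at most an edge. Let $\nu_W$ be uniform on the configurations violating no requirement within $W$. Each binary variable has a uniform marginal, so the system is consistent. Every $z$ violates some requirement. □

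The set $W$ in Lemma 6 may be any member of the complex. We need it to be a vertex or an edge of a prescribed graph, which may be much sparser than the complex. We achieve this by repeatedly attaching labels to values. The device is adapted from constructions for extending partial automorphisms (Hodkinson and Otto 2003) (Hubička et al. 2022); see also the locally acyclic covers of (Otto 2012).

Let $\mathcal E$ denote the family of all singletons and edges of $G$.

**Theorem 4** *Let $\mathcal K\supseteq\mathcal E$ be a complex that covers no triangulation of $G$. Then $\mathcal K$ carries a consistent system $\mu$ such that every $x\in\mathbf X$ has $\mu_C(x_C)=0$ for some $C\in\mathcal E$.*

*Proof.* For a consistent system $\mu$ on $\mathcal K$ and a configuration $x$, put

$$\mathcal K_\mu(x)=\{W\in\mathcal K:\mu_W(x_W)>0\}.$$

This family is closed under subsets. Call $x$ a *solution* if $\mathcal E\subseteq\mathcal K_\mu(x)$. Let $d(\mu)$ be the maximum of $|\mathcal K_\mu(x)|$ over all solutions, and $0$ if there is none. We want a system with $d(\mu)=0$. Consistent systems exist, for instance point masses. So it suffices to construct, from a system with $d(\mu)>0$, a system $\mu'$ with $d(\mu')<d(\mu)$.

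Let $\Sigma$ be the finite set of solutions of $\mu$. For $x\in\Sigma$, the family $\mathcal K_\mu(x)$ is a complex between $\mathcal E$ and $\mathcal K$. It is not decomposable, since its graph would then be a triangulation of $G$ covered by $\mathcal K$. Let $\nu^x$ be a system on $\mathcal K_\mu(x)$ given by Lemma 6, with sets of values $\mathbf Z_v^x$. With a new symbol $\bot$, put

$$\mathbf X'_v=\mathbf X_v\times\prod_{x\in\Sigma}\bigl(\mathbf Z^x_v\cup\{\bot\}\bigr).$$

A new value thus consists of an old value and one *$x$-label* for each $x\in\Sigma$.

For $W\in\mathcal K$, define $\mu'_W$ by the following experiment.

1. Draw the old values $y\in\mathbf X_W$ from $\mu_W$.
2. For $x\in\Sigma$, put $W_x=\{v\in W:y_v=x_v\}$. This set belongs to $\mathcal K_\mu(x)$, because $\mu_{W_x}(x_{W_x})\ge\mu_W(y)>0$.
3. Independently for each $x\in\Sigma$, draw the $x$-labels on $W_x$ from $\nu^x_{W_x}$. Give the vertices of $W\setminus W_x$ the $x$-label $\bot$.

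To check consistency, let $U\subseteq W$. Given $y$, the labellings of $U$ belonging to different $x$ are independent. The $x$-labels have distribution $\nu^x_{U\cap W_x}$ on $U\cap W_x$, by consistency of $\nu^x$, and equal $\bot$ on the rest of $U$. The set $U\cap W_x=U_x$ depends only on $y_U$, whose distribution is $\mu_U$. So the marginal of $\mu'_W$ on $U$ is $\mu'_U$.

Now let $x'$ be a solution of $\mu'$, and let $x$ consist of its old values. Then $\mathcal K_{\mu'}(x')\subseteq\mathcal K_\mu(x)$, so $x\in\Sigma$. Let $z_v$ be the $x$-label of $x'_v$. Since $\mu'_{\{v\}}(x'_v)>0$ and the old value is $x_v$, we have $z_v\ne\bot$. By the choice of $\nu^x$, there is $W\in\mathcal K_\mu(x)$ with $\nu^x_W(z_W)=0$.

If the experiment for this $W$ draws $y=x_W$, then $W_x=W$, and the labels $z_W$ cannot occur. Hence $\mu'_W(x'_W)=0$, and $|\mathcal K_{\mu'}(x')|<|\mathcal K_\mu(x)|\le d(\mu)$. This proves $d(\mu')<d(\mu)$. □

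It is well known that a consistent system defines an expectation, even when it has no joint distribution.

**Lemma 7** *For a consistent system $\mu$ on $\mathcal K$, there is a linear functional $\Lambda$ on the real functions on $\mathbf X$ such that $\Lambda(f)=\mathrm E_{\mu_W}f$ whenever $W\in\mathcal K$ and $f$ depends only on $x_W$.*

*Proof.* Fix $o\in\mathbf X$, and put

$$f^U(x_U)=\sum_{B\subseteq U}(-1)^{|U\setminus B|}f(x_B,o_{V\setminus B}),\qquad \Lambda(f)=\sum_{U\in\mathcal K}\mathrm E_{\mu_U}f^U.$$

If $f$ depends only on $x_W$, then $f^U=0$ for $U\not\subseteq W$, and $f=\sum_{U\subseteq W}f^U$ by Möbius inversion. For $U\subseteq W$, consistency lets us replace $\mu_U$ by $\mu_W$. □

### 4.5 FACTORIZATION OVER ARBITRARY FAMILIES

We say that sets $U,W\subseteq V$ *can be glued* if $U\cap W$ separates $U\setminus W$ from $W\setminus U$ in $G$. The *gluing closure* $\langle\mathcal A\rangle$ is the smallest family that contains $\mathcal A$, is closed under subsets, and contains the union of any two of its members that can be glued.

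**Theorem 5** *Let $T$ be a continuous $t$-norm, $G$ a graph, and $\mathcal A$ a nonempty family of subsets of $V$. Then the following are equivalent.*

*(i) Every possibility distribution satisfying (G), on arbitrary universes, factorizes over $\mathcal A$.*

*(ii) Every strictly positive possibility distribution satisfying (G), on finite universes, factorizes over $\mathcal A$.*

*(iii) Either $T\ne T_G$ and $\mathcal A$ covers a triangulation of $G$, or $T=T_G$ and $V\in\langle\mathcal A\rangle$.*

*If $T$ is Archimedean, (G) may be replaced in (ii) by (L) or (P).*

*Proof.* Clearly (i) implies (ii). The last assertion follows from Corollary 1 and Proposition 2. We prove (iii) $\Rightarrow$ (i) and (ii) $\Rightarrow$ (iii) separately in the two cases.

**Case $T\ne T_G$.** Lemma 4 gives (iii) $\Rightarrow$ (i). Suppose now that $\mathcal A$ covers no triangulation, and let $\mathcal K$ consist of all subsets of members of $\mathcal A$. We construct a counterexample to (ii).

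If some $C\in\mathcal E$ is not in $\mathcal K$, take binary variables and $N(x)=\prod_{v\in C}x_v$. Each $A\in\mathcal A$ misses a vertex of $C$, so $1_V$ agrees on $A$ with a zero of $N$. Since $N(1_V)=1$, Lemma 5(i) and (ii) give a counterexample.

Otherwise take $\mu$ from Theorem 4. By adding values of probability zero, we may assume $|\mathbf X_v|\ge2$. Define

$$M(x)=\bigl|\{C\in\mathcal E:\mu_C(x_C)=0\}\bigr|,\qquad n_0=\min M\ge1.$$

Then $N=M-n_0$ is a cost function on $G$. Since $T\ne T_G$, there is a summand $(a,b)$, with its function $g$. Choose $c\in(a,b)$ so close to $b$ that $g(c)\max N<g(a)$, and put $\pi=c^{(N)}$. This distribution satisfies (G) by Lemma 5(ii). By (1), $g(\pi(x))=g(c)N(x)$ and $\pi(x)>a\ge0$.

If $\pi$ factorized over $\mathcal A$, all values of the factors would exceed $a$, and (1) would give

$$g(c)\bigl(M(x)-n_0\bigr)=\sum_{A\in\mathcal A}g(\psi_A(x_A)).$$

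Apply the functional of Lemma 7. The right side becomes non-negative. On the left, $\Lambda(1)=1$, and $\Lambda(M)=0$ because $M$ is a sum of indicators of $\mu_C$-null sets. So the left side becomes $-g(c)n_0<0$, a contradiction.

**Case $T=T_G$.** Let $V\in\langle\mathcal A\rangle$, and let $\pi$ satisfy (G). Put $\rho(x)=\min_{A\in\mathcal A}\pi_A(x_A)$, so that $\rho\ge\pi$. Consider the family of sets $W$ with $\pi_W(x_W)\ge\rho(x)$ for all $x$. It contains $\mathcal A$ and is closed under subsets. If $U$ and $W$ can be glued, (G) and (3) give $\pi_{U\cup W}=\min(\pi_U,\pi_W)$, so the family is also closed under gluing. Hence it contains $V$, and $\pi=\rho$. This proves (i).

For (ii) $\Rightarrow$ (iii) we use an explicit form of the chase from database theory (Maier et al. 1979). Let each $\mathbf X_v$ be the power set of $V$. For $W\subseteq V$, define a configuration $x^W$ by

$$x^W_v=\begin{cases}\emptyset&\text{if }v\in W,\\ \text{the component of }G-W\text{ containing }v&\text{otherwise.}\end{cases}$$

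Let $R=\{x^W:W\in\langle\mathcal A\rangle\}$. We show that $R$ satisfies (6) for every separation $(A,B,S)$.

Let $U,W\in\langle\mathcal A\rangle$ satisfy $x^U_S=x^W_S$, and put $y=(x^U_{A\cup S},x^W_B)$. The components of $G-U$ meeting $S$ are then the same as the components of $G-W$ meeting $S$. Let $D$ be their union. The set of vertices at which $y$ equals $\emptyset$ is

$$Q=(U\cap A)\cup(S\setminus D)\cup(W\cap B).$$

First, $y=x^Q$. Indeed, $V\setminus Q$ is the union of the components forming $D$, the components of $G-U$ inside $A$, and the components of $G-W$ inside $B$. Any two of these sets are both components of $G-U$, or are both components of $G-W$, or lie one in $A$ and the other in $B$. So they are disjoint and non-adjacent, and hence they are the components of $G-Q$. At each vertex of such a set, the value of $y$ is that set.

Second, $Q\in\langle\mathcal A\rangle$. Put $S'=(S\setminus D)\cup bd(D)$, and note that $S'\subseteq U\cap W\subseteq Q$. The sets

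$$U'=(U\cap A)\cup S'\subseteq U,\qquad W'=(W\cap B)\cup S'\subseteq W$$

belong to $\langle\mathcal A\rangle$. Their intersection is $S'$ and their union is $Q$. A path from $U'\setminus W'$ to $W'\setminus U'$ starts in $A\setminus D$ and ends in $B$, so it meets $S$. It therefore meets $S\setminus D$ or enters $D$ through $bd(D)$. In either case it meets $S'$, so $U'$ and $W'$ can be glued.

Thus $y\in R$. By Lemmas 2, 3 and 5(iii), the strictly positive distribution $\pi_R$ with $e=\frac12$ satisfies (G). By (ii), it factorizes over $\mathcal A$. For each $A\in\mathcal A$, the configuration $x^V$ agrees on $A$ with $x^A\in R$. Lemma 5(i) gives $x^V\in R$, that is, $V\in\langle\mathcal A\rangle$. □

By Lemma 4 and Theorem 5, a family covering a triangulation always has $V$ in its gluing closure. The converse fails, so Gödel's $t$-norm is really exceptional.

**Example 2** Let $G$ be the cycle with consecutive vertices $0,1,2,3,4$, and let

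$$\mathcal A=\{012,\ 023,\ 014,\ 134\}.$$

The first two sets glue to $0123$. The last two glue to $0134$, which contains $034$. Finally, $0123$ and $034$ glue to $V$. So for Gödel's $t$-norm, (G) implies

$$\pi=\min(\pi_{012},\pi_{023},\pi_{014},\pi_{134}).$$

A triangulation covered by $\mathcal A$ would not be complete. By Dirac's lemma (Lauritzen 1996), it would have two non-adjacent vertices whose closures are complete. But only the adjacent vertices $0$ and $1$ have their closures in $G$ contained in a member of $\mathcal A$. Hence for *every other* continuous $t$-norm, some strictly positive distribution satisfies (G) and does not factorize over $\mathcal A$. ◇

The additional factorizations available for Gödel's $t$-norm never reduce the size of the largest factor.

**Corollary 2** *For every $T$ and $G$, the least $k$ such that every distribution satisfying (G) factorizes over the sets of at most $k$ vertices is $tw(G)+1$. The same is true for strictly positive distributions on finite universes.*

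*Proof.* Lemma 4 gives the upper bound, and Theorem 5 gives the lower bound for $T\ne T_G$.

Let $T=T_G$ and $k\le tw(G)$. By (Seymour and Thomas 1993), there is a family $\mathcal B$ of nonempty connected sets, any two of which have a connected union, such that no set of at most $k$ vertices meets them all. Let $\mathcal P$ consist of the sets that miss some member of $\mathcal B$. This family contains all sets of at most $k$ vertices, is closed under subsets, and does not contain $V$.

By Theorem 5, it remains to show that $\mathcal P$ is closed under gluing. Let $U$ miss $K\in\mathcal B$, let $W$ miss $K'\in\mathcal B$, and suppose that $U,W$ can be glued. The connected set $K\cup K'$ avoids $U\cap W$, so it misses $W\setminus U$ or $U\setminus W$. Accordingly, $K$ or $K'$ misses $U\cup W$. □

For the product $t$-norm, Corollary 2 is essentially the linear programming dual of a case of the theorem of Carbonnel et al. (2018).

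The universes produced by Theorem 4 can be very large. The last example shows that large factors are already needed with four values per variable. It uses the quadratic $(k-1)^2$, familiar from lower bounds for extended formulations (Fiorini et al. 2015).

**Example 3** Let $G$ be the $n\times n$ grid, $n\ge3$, whose cliques have two vertices. At the vertex $(i,j)$ place a variable $(r_{ij},s_{ij})\in\{0,1\}^2$. Let $P$ count the failures among the equations $r_{ij}=r_{i,j+1}$, $s_{ij}=s_{i+1,j}$ and $r_{ii}=s_{ii}$. Put

$$N=1-\sum_ir_{ii}+\sum_{i\ne j}r_{ij}s_{ij}+nP.$$

If $P\ge1$, then $N\ge1$. If $P=0$, there is a set $J$ of indices such that $r_{ij}=1$ iff $i\in J$, and $s_{ij}=1$ iff $j\in J$. In that case $N=(|J|-1)^2$. So $N$ is a cost function with $n$ zeros, and the $i$-th zero vanishes outside row $i$ and column $i$.

A set of fewer than $n/2$ vertices avoids both row $i$ and column $i$ for some $i$. On such a set, the all-zero configuration agrees with a zero of $N$, although its own cost is $1$. By Lemma 5, for every $T$ we obtain a strictly positive distribution satisfying (G) in which every factorization has a factor of at least $n/2$ variables. ◇

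## 5 CONCLUSIONS

We have answered the two questions of (Vejnarová 2000) for all continuous $t$-norms. The intersection property is governed by the connectivity of level sets, and strict positivity guarantees it only for Archimedean $t$-norms. Factorization and the three Markov properties are equivalent for all strictly positive distributions exactly when the $t$-norm is Archimedean and the graph is chordal, or the graph lacks at most one edge. On a general graph, the global Markov property guarantees just the factorizations that come from triangulations. The single exception is Gödel's $t$-norm, for which the gluing closure gives the answer.

Two questions remain. Theorem 5 ranges over all finite universes, and we do not know the exact condition on $\mathcal A$ when the universes are prescribed, for instance binary. Also, for non-Archimedean $t$-norms we have determined the consequences of (L) and (P) only for factorization over cliques.
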